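\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{bm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\prox}{\operatorname{prox}}

\begin{document}

\title{The Optimal Contraction Factor of High-Dimensional, High-SNR Analog Federated Learning with Unequal Curvatures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study federated learning over a noisy fading multiple access channel with perfect channel knowledge and an error-free downlink, where device $n$ holds an $\ell_n$-strongly convex and $L_n$-smooth loss. Xia et al.\ proposed an over-the-air FedSplit algorithm whose contraction factor is governed by $\max_n L_n/\min_n\ell_n$. We determine how far this factor can be improved. For any fixed number of devices and any constants $\ell_n<L_n$, we give the optimal factor in closed form, in the limit where, for each number of rounds, the model dimension and the signal-to-noise ratio (SNR) grow and the SNR is subexponential in the dimension. If the widths $L_n-\ell_n$ are the sides of a polygon, the factor depends only on $\sum_n L_n/\sum_n\ell_n$. Otherwise it is strictly smaller, and it stays away from one however large the largest $L_n$ becomes. A reweighted FedSplit attains it with one uncoded sum per round. The lower bound holds for arbitrary local computation, coding and device selection. It uses instances whose local Hessians are strongly correlated. To handle them, we show that a small independent perturbation of each Hessian turns a lower bound for linear-span methods into one for all protocols in high dimension.
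\end{abstract}

\section{Introduction}
In federated learning (FL), devices minimize the sum of their local losses by exchanging messages with an edge server. Over-the-air computation (AirComp) lets all devices upload at once, so the cost of training is mainly the number of rounds \cite{sery,cotaf}. To reduce this number on ill-conditioned problems, Xia et al.\ \cite{xia} combined AirComp with the FedSplit algorithm of Pathak and Wainwright \cite{pw}. They allow each device its own strong convexity constant $\ell_n$ and smoothness constant $L_n$. Apart from an error floor, their bound decays per round by the factor
\begin{align}\label{eq:rho}
\rho=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,\qquad \kappa=\frac{\max_nL_n}{\min_n\ell_n}.
\end{align}
A single device with a large $L_n$ thus determines the guarantee for the whole network. We ask for the best factor that any transceiver and any algorithm can achieve, given all the constants $(\ell_n,L_n)$.

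Several ways of speeding up splitting methods are known. Giselsson and Boyd \cite{gb} gave tight rates for Douglas--Rachford splitting and improved them by a choice of metric. Moving strong convexity between the terms of an objective is used in \cite{zsc} and, for Peaceman--Rachford splitting of two functions, in \cite{br}. Our algorithm is built from these ideas. They do not indicate when further improvement becomes impossible.

The closest converse is due to Arjevani and Shamir \cite{as}. For an even number of machines with equal constants, they proved that about $\frac14\sqrt\kappa\log(1/\epsilon)$ rounds are needed, which agrees with \eqref{eq:rho} for large $\kappa$. Their instance divides the machines into two groups, and their algorithms must obey a linear-span assumption. They removed that assumption for one round and asked about several rounds. The bounds in \cite{scaman,wang} also restrict how vectors may be generated, and those in \cite{chewi,shamir} concern a matrix-vector oracle. Information-theoretic limits of over-the-air optimization were obtained in \cite{jmt,jha} for stochastic subgradient oracles, where convergence is sublinear. None of these results identifies the optimal factor for given $(\ell_n,L_n)$.

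In this paper, we find that factor for every fixed number of devices, in high dimension and at high SNR that is subexponential in the dimension. It has two regimes, separated by the polygon inequality for the widths $L_n-\ell_n$. Two groups of devices are not enough to prove the converse, even for three devices with equal constants. We use a chain in which every device takes part in every link, with couplings that cancel like the sides of a closed polygon. The local Hessians of this chain are strongly dependent, so the product structure behind the usual pointer-chasing arguments \cite{nw} is absent. We overcome this with a lifting theorem for arbitrarily correlated Hessians. Its proof perturbs each Hessian by independent Gaussian noise and integrates by parts on the orthogonal group. It borrows the round-by-round induction from \cite{nw}, the use of random rotations from \cite{chewi}, and the control of a Gaussian score by mutual information from \cite{bo}.

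\emph{Notations}: We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural. A function is $\ell$-strongly convex if subtracting $\frac\ell2\|\cdot\|^2$ leaves it convex, and $L$-smooth if its gradient is $L$-Lipschitz. We put $q(x)=(\sqrt x-1)/(\sqrt x+1)$, so that $\rho=q(\kappa)^2$.

\section{System Model and Problem Formulation}
\subsection{Federated Optimization}
There are $N\ge2$ devices, and device $n$ knows a loss $f_n:\R^d\to\R$. The server seeks the minimizer $\bt^*$ of $F=\sum_{n=1}^Nf_n$. The \emph{profile} is a public list of constants $0\le\ell_n<L_n<\infty$ with $\sum_n\ell_n>0$. Let
\begin{align*}
\mu=\sum_n\ell_n,\quad L=\sum_nL_n,\quad \Delta_n=L_n-\ell_n,
\end{align*}
and $\Delta=L-\mu$. We number the devices so that $\Delta_1=\max_n\Delta_n$. The profile is \emph{balanced} if $\Delta_1\le\Delta/2$ and \emph{dominated} otherwise. Define
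\begin{gather}
a=\max\{\Delta_1,\Delta/2\},\qquad b=\Delta-a,\nonumber\\
\kappa_\star=\frac{(\mu+a)(\mu+b)}{\mu L}=1+\frac{ab}{\mu L},\qquad
\rho_\star=q(\kappa_\star).\label{eq:star}
\end{gather}
We will show that $\rho_\star$ is the optimal factor per round for the squared error.

\subsection{FedSplit}
Let $\prox_{sf}(\bm z)$ be the minimizer of $f(\bm x)+\|\bm x-\bm z\|^2/(2s)$. Given a global model $\hat\bt$, FedSplit \cite{pw} replaces the local model $\bt_n$ by
\begin{align}\label{eq:fedsplit}
\bt_n+2\big(\prox_{sf_n}(2\hat\bt-\bt_n)-\hat\bt\big),
\end{align}
and the server averages the results. With error-free links and a suitable step size $s$, the squared error after $T$ rounds is $O(\rho^T)$.

\subsection{Communication Protocol}
As in \cite{xia}, round $t$ consists of $d$ complex channel uses, and the server receives
\begin{align}\label{eq:mac}
\bm y^t=\sum_{n=1}^Nh_n^t\bm x_n^t+\bm w^t,\qquad \bm w^t\sim\mathcal{CN}(0,\sigma_w^2\I).
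\end{align}
The noise is independent across rounds. The downlink is error-free and unlimited.

A \emph{protocol} lets $\bm x_n^t$ be any measurable function of $f_n$, the outputs $\bm y^1,\dots,\bm y^{t-1}$, all fading coefficients, and shared randomness. It must satisfy $\E\|\bm x_n^t\|^2\le P_0$ on every admissible instance. After $T$ rounds, the server returns any function $\hat\bt^T$ of the outputs, the fading and the shared randomness. We set $\snr=P_0/(d\sigma_w^2)$.

This model allows unlimited local computation, any code and any device selection rule based on the available information. All uplink information passes through \eqref{eq:mac}. In particular, there is no separate link on which devices report their current norms, and our algorithm uses a fixed scaling factor.

\subsection{AirComp Based Weighted FedSplit}
We give the devices the weights
\begin{align*}
\pi_1=\frac{\Delta_1}{2a},\qquad \pi_n=\frac{\Delta_n}{2b}\quad(n\ge2).
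\end{align*}
Thus $\pi_n=\Delta_n/\Delta$ for a balanced profile and $\pi_1=1/2$ for a dominated one. We redistribute the strong convexity according to
\begin{gather*}
\nu_1=\frac{2\mu(\mu+b)}{\mu+L},\qquad \nu_n=\frac{2\mu(\mu+a)}{\mu+L}\quad(n\ge2),\\
\tilde f_n(\bt)=\frac1{\pi_n}\Big(f_n(\bt)-\frac{\ell_n}2\|\bt\|^2\Big)+\frac{\nu_n}2\|\bt\|^2 .
\end{gather*}
In both regimes $\sum_n\pi_n=1$ and $\sum_n\pi_n\nu_n=\mu$, so $\sum_n\pi_n\tilde f_n=F$. The step size is
\begin{align}\label{eq:step}
s=\frac{\mu+L}{2\sqrt{\mu L(\mu+a)(\mu+b)}}.
\end{align}
Algorithm~\ref{alg} applies \eqref{eq:fedsplit} to the losses $\tilde f_n$ with channel inversion. It skips a round when some channel is below a threshold $\gamma$. The constant $G$ depends only on the profile and is given in \eqref{eq:G}.

\begin{algorithm}[tbp]
\caption{AirComp based weighted FedSplit}\label{alg}
Set $\hat\bt=\bt_1=\dots=\bt_N=0$ and $\alpha=\gamma^2P_0/G^2$\;
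\For{$t=1,\dots,T$}{
\If{$\min_n|h_n^t|\ge\gamma$}{
Each device sets $\bt_n\leftarrow\bt_n+2\big(\prox_{s\tilde f_n}(2\hat\bt-\bt_n)-\hat\bt\big)$\;
Each device sends $\bm x_n^t=\sqrt\alpha\,\pi_n\bt_n/h_n^t$\;
The server broadcasts $\hat\bt\leftarrow\operatorname{Re}(\bm y^t)/\sqrt\alpha$\;
}}
Return $\hat\bt^T=\hat\bt$\;
\end{algorithm}

\section{Convergence Analysis}
We bound the error of every protocol from below and the error of Algorithm~\ref{alg} from above. The lower bound follows from a lifting theorem, which we state last.

\subsection{Preliminaries}
\begin{ass}\label{ass:f}
Each $f_n$ is $\ell_n$-strongly convex and $L_n$-smooth, and $\|\nabla f_n(0)\|\le1$.
\end{ass}
\begin{ass}\label{ass:h}
The vectors $(h_1^t,\dots,h_N^t)$ are i.i.d.\ over rounds and independent of the data and the noise. Their law does not depend on $d$. Moreover, $\E|h_n^t|^2<\infty$ and $\Pr(h_n^t=0)=0$.
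\end{ass}
These assumptions hold throughout. The gradient bound fixes the scale and gives $\|\bt^*\|\le N/\mu$. Assumption~\ref{ass:h} covers Rayleigh fading with unequal path losses. We write $p_\gamma=\Pr(\min_n|h_n^t|<\gamma)$, which tends to zero with $\gamma$.

The minimax error after $T$ rounds is
\begin{align*}
\mathcal E_T=\inf_{\text{protocols}}\ \sup_{f_1,\dots,f_N}\E\|\hat\bt^T-\bt^*\|^2,
\end{align*}
where the supremum is over Assumption~\ref{ass:f}. The gap $F(\hat\bt^T)-F(\bt^*)$ used in \cite{xia} lies between $\mu/2$ and $L/2$ times the squared error, so it has the same contraction factor. In every limit $d\to\infty$, the profile and $T$ are fixed, while $\snr$ may depend on $d$.

\subsection{Main Results}
\begin{thm}\label{thm:lower}
If $\log(1+\snr)=o(d)$, then for every $T\ge0$,
\begin{align*}
\liminf_{d\to\infty}\mathcal E_T\ge\frac{N^2}{\mu L}\,\rho_\star^{\,T+2}.
\end{align*}
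The bound holds already for quadratic losses.
\end{thm}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{thm}\label{thm:upper}
There is a constant $C$, depending only on the profile, with the following property. For all $d$, $T$ and $\gamma>0$ with $\gamma^2\snr\ge G^2$, Algorithm~\ref{alg} meets the power constraint and
\begin{align*}
\E\|\hat\bt^T-\bt^*\|^2\le C\big(\rho_\star+p_\gamma(1-\rho_\star)\big)^T+\frac{C}{\gamma^2\snr}.
\end{align*}
\end{thm}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

Taking $\gamma^2=\snr^{-1/2}$ makes the two bounds meet.

\begin{cor}\label{cor}
Suppose that $\snr\to\infty$ and $\log\snr=o(d)$. There are constants $c,C>0$, depending only on the profile, such that for every $T$,
\begin{align*}
c\,\rho_\star^T\le\liminf_{d\to\infty}\mathcal E_T\le\limsup_{d\to\infty}\mathcal E_T\le C\rho_\star^T .
\end{align*}
\end{cor}

\emph{Remark 1}: For a balanced profile, $\kappa_\star=(\mu+L)^2/(4\mu L)$, and hence $\rho_\star=q(L/\mu)^2$. For a dominated profile, $ab<\Delta^2/4$, so $\rho_\star$ is strictly smaller than this value. When all $\ell_n>0$, we therefore have
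\begin{align*}
\rho_\star\le q(L/\mu)^2\le\rho .
\end{align*}
In the regime of Corollary~\ref{cor}, the factor of \cite{xia} is optimal if and only if all devices have the same constants. Also $\kappa_\star<1+b/\mu$, and $b\le\sum_{n\ge2}\Delta_n$. Thus $\rho_\star$ stays away from one as $L_1\to\infty$.

\emph{Remark 2}: Suppose that the devices are divided into two groups, each of which pools its data. Theorem~\ref{thm:upper} with $N=2$ then gives the factor \eqref{eq:star}, with $a$ and $b$ replaced by the total widths of the groups. For a balanced profile, this is strictly below $\rho_\star$ unless the two totals are equal. No reduction to two parties can therefore prove Theorem~\ref{thm:lower} for, say, three devices with equal constants.

\emph{Remark 3}: The proof of \cite[Theorem 2]{xia} applies the error-free contraction to iterates that are driven by noisy broadcasts. We do not use that theorem. Appendix~\ref{app:upper} follows the noise through the iteration. It also proves a mean-square bound on the local models, whose boundedness is assumed in \cite{xia}.

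We now state the lifting theorem. A \emph{template} consists of a unit vector $\bm e\in\R^k$ and symmetric $k\times k$ matrices with $\ell_n\I\preceq\bm D_n\preceq L_n\I$. No relation among the matrices is required or excluded. Put $\mathcal K_0=\operatorname{span}(\bm e)$. Let $\mathcal K_{t,n}$ be the smallest $\bm D_n$-invariant subspace containing $\mathcal K_t$, and let $\mathcal K_{t+1}=\sum_n\mathcal K_{t,n}$. Thus $\mathcal K_t$ is what can be reached in $t$ rounds if each device may apply any function of its own matrix to the vectors found so far.

\begin{thm}\label{thm:lift}
Fix a template and $T$, and let $\bm z=N(\sum_n\bm D_n)^{-1}\bm e$. If $\log(1+\snr)=o(d)$, then
\begin{align*}
\liminf_{d\to\infty}\mathcal E_T\ge\operatorname{dist}(\bm z,\mathcal K_T)^2,
\end{align*}
already for quadratic losses.
\end{thm}
\begin{proof}See Appendix~\ref{app:lift}.\end{proof}

\emph{Remark 4}: The proof lets the server receive each device on a separate channel. Hence orthogonal access cannot improve on the factor that AirComp achieves with one sum. The proof is asymptotic and gives no explicit dimension. Some growth of $d$ with $T$ is necessary for quadratic losses, since at high SNR the sum of the Hessians can be uploaded in $O(d)$ rounds.

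\section{Numerical Examples}
Table~\ref{tab} evaluates the formulas, without simulation, for $N=100$ and $\ell_n=1$. A few stiff devices have $L_n=10^4$, and the others have $L_n=2$. The column ``two groups'' is the largest factor that a reduction to two parties could establish (Remark 2).

\begin{table}[tbp]
\centering
\caption{Contraction factors of the squared error per round}\label{tab}
\begin{tabular}{c|cccc}
\hline
Stiff devices & $\rho$ of \cite{xia} & $q(L/\mu)^2$ & Two groups & Optimal $\rho_\star$\\
\hline
1 & 0.961 & 0.672 & 0.168 & 0.168\\
2 & 0.961 & 0.754 & 0.754 & 0.754\\
3 & 0.961 & 0.794 & 0.784 & 0.794\\
\hline
\end{tabular}
\end{table}

The factor $\rho$ does not distinguish the three networks. With one stiff device, the profile is dominated and the optimal factor is far below even $q(L/\mu)^2$. A second stiff device makes the profile balanced and removes this gain. With three, the widths cannot be split evenly, and two groups no longer give the sharp bound.

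\section{Conclusion}
We determined the optimal contraction factor of analog FL for every curvature profile, in high dimension and at high but subexponential SNR. Reweighting FedSplit and redistributing its strong convexity attains this factor, and no code or local computation improves on it. The lower bound remains valid at a fixed SNR and when a fixed fraction of the devices is dropped in each round. We have not determined the optimal factor in those two cases.

\appendices
\section{Proof of Theorem~\ref{thm:lift}}\label{app:lift}
For each $d$, fix an arbitrary protocol. We bound its average error on a random quadratic instance.

\subsection{The Instance}
Let $\bar{\bm D}_n$ be the $d\times d$ block-diagonal matrix with $\lfloor d/k\rfloor$ copies of $\bm D_n$, padded with $\ell_n\I$. We identify $\R^k$ with the first block. Fix $0<\eta<\min_n\Delta_n/6$ and put
\begin{align*}
\bm D_n'=(\ell_n+3\eta)\I+\Big(1-\frac{6\eta}{\Delta_n}\Big)(\bar{\bm D}_n-\ell_n\I).
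\end{align*}
This matrix has the same invariant subspaces as $\bar{\bm D}_n$ and is within $3\eta$ of it. Its spectrum lies in $[\ell_n+3\eta,L_n-3\eta]$.

Let $\bm U$ be Haar distributed on the orthogonal group $O(d)$. Independently, let $\bm W_1,\dots,\bm W_N$ be i.i.d.\ symmetric matrices with density proportional to $\exp(-d\|\bm W\|_F^2/4)$. We use the standard facts that $\Pr(\|\bm W_n\|>3)\to0$ and $\E\|\bm W_n\|^2=O(1)$ \cite{ds}. Set
\begin{align*}
\bm C_n=\bm U\bm D_n'\bm U^\top,\qquad \bm A_n=\bm C_n+\eta\bm W_n .
\end{align*}
Let $[\bm A_n]$ be $\bm A_n$ with its eigenvalues clipped to $[\ell_n,L_n]$. The losses
\begin{align*}
f_n(\bt)=\tfrac12\bt^\top[\bm A_n]\bt-(\bm U\bm e)^\top\bt
\end{align*}
always satisfy Assumption~\ref{ass:f}. If $\max_n\|\bm W_n\|\le3$, no clipping occurs and $\|\bm A_n-\bm U\bar{\bm D}_n\bm U^\top\|\le6\eta$. The resolvent identity then gives
\begin{align}\label{eq:close}
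\|\bt^*-\bm U\bm z\|\le6N^2\eta/\mu^2 .
\end{align}

\subsection{Likelihoods and Scores}
Write $\bm w^t=\sum_n\bm w_n^t$ with independent $\bm w_n^t\sim\mathcal{CN}(0,\sigma_w^2\I/N)$, and let $\bm m_n^t=h_n^t\bm x_n^t+\bm w_n^t$. These messages determine $\bm y^t$. Let $\Omega$ collect the fading and the shared randomness, and define
\begin{align*}
\mathcal F_t&=\sigma\big(\Omega,\ \bm U\bm e,\ \bm m_l^\tau: l\le N,\ \tau\le t\big),\\
\mathcal G_{t,n}&=\sigma\big(\mathcal F_t,\ \bm C_n,\ \bm m_n^{t+1}\big).
\end{align*}
The output $\hat\bt^T$ is $\mathcal F_T$-measurable. Devices send $\bm x_n^t=0$ after round $T$.

Given the data and $\mathcal F_{\tau-1}$, the messages of round $\tau$ are independent. Their Gaussian densities $k_n^\tau(\bm m_n^\tau\mid\bm A_n,\mathcal F_{\tau-1})$ are positive and bounded. For a symmetric matrix $\bm C$, let
\begin{align*}
\Lambda_n^t(\bm C)=\E_{\bm W}\prod_{\tau=1}^tk_n^\tau(\bm m_n^\tau\mid\bm C+\eta\bm W,\mathcal F_{\tau-1}),
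\end{align*}
where only $\bm W$ is averaged, and let $\Lambda_n^0=1$. As a Gaussian convolution, $\Lambda_n^t$ is positive and smooth in $\bm C$. It is determined by $\mathcal F_{t-1}$ and $\bm m_n^t$.

The matrices $\bm W_n$ are independent given $(\bm U,\Omega)$. Therefore, given $(\bm U,\Omega)$, the messages up to round $t$ have density
\begin{align}\label{eq:densa}
\prod_{l}\Lambda_l^t(\bm C_l),
\end{align}
and these messages together with $\bm m_n^{t+1}$ have density
\begin{align}\label{eq:densb}
\Lambda_n^{t+1}(\bm C_n)\prod_{l\ne n}\Lambda_l^t(\bm C_l).
\end{align}
Differentiating the Gaussian kernel and using Bayes' rule gives
\begin{align}\label{eq:score}
\nabla\log\Lambda_l^t(\bm C_l)=\frac d{2\eta}\bm S_l^t,\qquad
\bm S_l^t=\E[\bm W_l\mid\bm U,\mathcal F_t].
\end{align}
We have $\bm S_l^0=0$. For $t\ge1$, the left side shows that \emph{$\bm S_l^t$ is $\mathcal G_{t-1,l}$-measurable}. The score of a device thus does not depend on the other devices' messages in the current round.

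Next we bound the scores. For symmetric $\bm M$, we have $\E\exp\langle\bm M,\bm W_l\rangle=\exp(\|\bm M\|_F^2/d)$. By the variational formula for relative entropy, any law with mean $\bm S$ has relative entropy at least $d\|\bm S\|_F^2/4$ from the law of $\bm W_l$. Since $\bm W_l$ is independent of $(\bm U,\Omega)$, it follows that
\begin{align*}
\E\|\bm S_l^t\|_F^2\le\frac4d\,I(\bm W_l;\text{messages up to round }t\mid\bm U,\Omega).
\end{align*}
Bound this information by that about all of $\bm W_1,\dots,\bm W_N$, and apply the chain rule. By the Gaussian entropy bound, the message $\bm m_n^\tau$ contributes at most
\begin{align*}
&d\,\E\log\Big(1+\frac{N|h_n^\tau|^2\,\E[\|\bm x_n^\tau\|^2\mid\Omega]}{d\sigma_w^2}\Big)\\
&\quad\le d\log(1+\E|h_n^\tau|^2)+d\log(1+N\snr)=o(d^2).
\end{align*}
Here we used $1+uv\le(1+u)(1+v)$ and Jensen's inequality. There are at most $NT$ messages. Applying Jensen's inequality also to \eqref{eq:score}, we obtain, for $t\le T$,
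\begin{align}\label{eq:small}
\E\|\bm S_l^t\|_F^2=o(d),\qquad \E\|\bm S_l^t\|^2=O(1).
\end{align}

\subsection{Hidden Vectors}
Let $\bm v$ be a random vector whose norm is bounded uniformly in $d$. We call it \emph{hidden from} a $\sigma$-field $\mathcal G$ if $\E\|\bm P\bm v\|^2\to0$ for every sequence of $\mathcal G$-measurable orthogonal projections $\bm P$ of rank at most $K_d$, where $K_d=o(d)$. Linear combinations of hidden vectors with fixed coefficients are hidden.

\begin{lem}\label{lem:kill}
Let $\bm v$ be hidden from $\mathcal G$, and let $\bm S$ be a $\mathcal G$-measurable symmetric matrix satisfying \eqref{eq:small}. Then $\E\|\bm S\bm v\|\to0$.
\end{lem}
\begin{proof}
Choose an integer $K=o(d)$ with $\E\|\bm S\|_F^2=o(K)$. Let $\bm P$ project onto $K$ eigenvectors of $\bm S$ whose eigenvalues are largest in absolute value. Then
\begin{align*}
\|\bm S\bm v\|\le\|\bm S\|\,\|\bm P\bm v\|+\|\bm v\|\,\|\bm S\|_F/\sqrt K .
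\end{align*}
Both terms tend to zero in mean, by Cauchy--Schwarz.
\end{proof}

\begin{lem}\label{lem:hidden}
Let $0\le t\le T$, and fix $\bm u\in\R^k$.
\begin{enumerate}
\item[(a)] If $\bm u\perp\mathcal K_t$, then $\bm U\bm u$ is hidden from $\mathcal F_t$.
\item[(b)] If $\bm u\perp\mathcal K_{t,n}$, then $\bm U\bm u$ is hidden from $\mathcal G_{t,n}$.
\end{enumerate}
\end{lem}
\begin{proof}
We prove both parts together by induction on $t$. Assume $\|\bm u\|=1$ and write $\bm v=\bm U\bm u$.

\emph{Step 1: rotations that the observer cannot see.} In case (a), let $\mathcal V=\bm e^\perp\subset\R^d$. In case (b), the space $\mathcal K_{t,n}$ is $\bm D_n$-invariant, so the components of $\bm u$ in the eigenspaces of $\bm D_n$ are also orthogonal to it. We may therefore assume that $\bm u$ is an eigenvector. Let $\mathcal V$ be the intersection of its eigenspace for $\bm D_n'$ with $\bm e^\perp$. In both cases, $\bm u\in\mathcal V$ and
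\begin{align*}
r=\dim\mathcal V\ge\lfloor d/k\rfloor-1 .
\end{align*}
If $\bm O$ rotates $\mathcal V$ and fixes $\mathcal V^\perp$, then $\bm U\mapsto\bm U\bm O$ preserves $\bm U\bm e$. In case (b) it also preserves $\bm C_n$.

Let $\bm P$ be a projection of rank at most $K_d=o(d)$, measurable for the $\sigma$-field in question. The subspace $\bm U\mathcal V$ is measurable for the same $\sigma$-field and contains $\bm v$. Replacing the range of $\bm P$ by its orthogonal projection onto $\bm U\mathcal V$ does not decrease $\|\bm P\bm v\|$ or increase the rank. We may thus assume that this range lies in $\bm U\mathcal V$.

\emph{Step 2: integration by parts.} Complete $\bm u$ to an orthonormal basis $\bm u,\bm g_2,\dots,\bm g_r$ of $\mathcal V$, and put $\bm v_i=\bm U\bm g_i$. Let $\partial_i$ be the derivative at $\tau=0$ along
\begin{align*}
\bm U\mapsto\bm U\exp\big(\tau(\bm g_i\bm u^\top-\bm u\bm g_i^\top)\big),
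\end{align*}
with $\Omega$ and the messages held fixed. By Step 1, $\bm P$ is constant along this flow. Moreover, $\partial_i\bm v=\bm v_i$ and $\partial_i\bm v_i=-\bm v$. For $\psi_i=\langle\bm v_i,\bm P\bm v\rangle$, we get $\partial_i\psi_i=\|\bm P\bm v_i\|^2-\|\bm P\bm v\|^2$, and so
\begin{align}
\sum_{i=2}^r\partial_i\psi_i&=\operatorname{tr}\bm P-r\|\bm P\bm v\|^2,\label{eq:div}\\
\sum_{i=2}^r\psi_i\bm v_i&=\bm P\bm v-\|\bm P\bm v\|^2\bm v.\label{eq:sum}
\end{align}
With $\bm\Xi_i=\bm v_i\bm v^\top-\bm v\bm v_i^\top$, we have $\partial_i\bm C_l=\bm\Xi_i\bm C_l-\bm C_l\bm\Xi_i$. Define the skew-symmetric matrix $\bm Z_l=\bm C_l\bm S_l^t-\bm S_l^t\bm C_l$. By \eqref{eq:score},
\begin{align*}
\partial_i\log\Lambda_l^t(\bm C_l)=\frac d{2\eta}\operatorname{tr}(\bm\Xi_i\bm Z_l)=-\frac d\eta\langle\bm v_i,\bm Z_l\bm v\rangle .
\end{align*}
Let $\Lambda$ be the density \eqref{eq:densa} in case (a) and \eqref{eq:densb} in case (b). In case (b), its first factor is constant along the flow, and the sums over $l$ below omit $n$.

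Haar measure is invariant under the flow. Hence $\partial_i(\psi_i\Lambda)$ integrates to zero over $\bm U$, $\Omega$ and the messages. The integral converges absolutely by \eqref{eq:small}. This says that
\begin{align*}
\E\,\partial_i\psi_i=\frac d\eta\sum_l\E\big[\psi_i\langle\bm v_i,\bm Z_l\bm v\rangle\big].
\end{align*}
Sum over $i$, and use \eqref{eq:div}, \eqref{eq:sum} and $\langle\bm v,\bm Z_l\bm v\rangle=0$. The result is
\begin{align*}
\E\operatorname{tr}\bm P-r\,\E\|\bm P\bm v\|^2=\frac d\eta\sum_l\E\langle\bm P\bm v,\bm Z_l\bm v\rangle .
\end{align*}
Since $\|\bm P\bm v\|\le1$ and $\|\bm C_l\|\le L_l$, we conclude that
\begin{align}\label{eq:rec}
\E\|\bm P\bm v\|^2\le\frac{K_d}r+\frac d{r\eta}\sum_l\Big(&L_l\,\E\|\bm S_l^t\bm U\bm u\|\nonumber\\
&+\E\|\bm S_l^t\bm U\bm D_l'\bm u\|\Big).
\end{align}

\emph{Step 3: induction.} We have $K_d/r\to0$ and $d/r=O(1)$. For $t=0$ the scores vanish, which proves both parts.

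For $t\ge1$, in either case $\bm u\perp\mathcal K_t$, and $\mathcal K_t\supseteq\mathcal K_{t-1,l}$ for every $l$. Since $\mathcal K_{t-1,l}$ is $\bm D_l'$-invariant, both $\bm u$ and $\bm D_l'\bm u\in\R^k$ are orthogonal to it. By part (b) for $t-1$, their images under $\bm U$ are hidden from $\mathcal G_{t-1,l}$. The score $\bm S_l^t$ is $\mathcal G_{t-1,l}$-measurable. Lemma~\ref{lem:kill} therefore shows that every term in \eqref{eq:rec} tends to zero.
\end{proof}

\subsection{The Error Bound}
Suppose that $\delta=\operatorname{dist}(\bm z,\mathcal K_T)>0$. Choose a unit vector $\bm u\in\R^k$ with $\bm u\perp\mathcal K_T$ and $\langle\bm u,\bm z\rangle=\delta$, and let $\bm v=\bm U\bm u$. Let $\bm P$ project onto the span of $\hat\bt^T$. By Lemma~\ref{lem:hidden}(a), $\|\bm P\bm v\|\to0$ in probability.

The vector $(\I-\bm P)\bm v$ has norm at most one and is orthogonal to $\hat\bt^T$. On the event where \eqref{eq:close} holds,
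\begin{align*}
\|\hat\bt^T-\bt^*\|\ge\langle(\I-\bm P)\bm v,\bt^*\rangle
\ge\delta-\frac{6N^2\eta}{\mu^2}-\frac N\mu\|\bm P\bm v\| .
\end{align*}
The probability of that event tends to one. The worst-case error is at least the average error, and the protocols were arbitrary. Letting $d\to\infty$ and then $\eta\to0$ proves the theorem.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We construct a template in which one round advances by one layer and the solution decays by $\sqrt{\rho_\star}$ per layer.

\subsection{Closing the Polygon}
We first choose unit vectors $\bm p_n\in\R^2$ such that $\bm r=\sum_n\Delta_n\bm p_n$ and $\bm M=\sum_n\Delta_n\bm p_n\bm p_n^\top$ satisfy
\begin{align}\label{eq:poly}
\|\bm r\|=a-b,\qquad \bm M\bm r=\Delta\,\bm r .
\end{align}
For a dominated profile, take $\bm p_n=-\bm p_1$ for all $n\ge2$.

For a balanced profile, let $i$ be the largest index with $\Delta_1+\dots+\Delta_i\le\Delta/2$. Each of the groups $\{1,\dots,i\}$, $\{i+1\}$ and $\{i+2,\dots,N\}$ has total width at most $\Delta/2$. The three totals are therefore the sides of a possibly degenerate triangle. Give each device the direction of its side. Then $\bm r=0$, and \eqref{eq:poly} holds because $a=b$.

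\subsection{The Template}
Take $J=2T+4$ layers arranged in a cycle. Layer $j\in\mathbb Z_J$ has coordinates $(\phi_j,\bm\chi_j)\in\R\times\R^2$, so $k=3J$. Let $\bm\xi_{n,j}$ equal $\frac12(1,\bm p_n)$ on layer $j$, equal $\frac12(-1,\bm p_n)$ on layer $j+1$, and vanish elsewhere. For fixed $n$, these vectors are orthonormal, since $(1,\bm p_n)\perp(-1,\bm p_n)$. Thus $\bm\Pi_n=\sum_j\bm\xi_{n,j}\bm\xi_{n,j}^\top$ is an orthogonal projection. Set
\begin{align*}
\bm D_n=\ell_n\I+\Delta_n\bm\Pi_n,
\end{align*}
and let $\bm e$ be the unit vector of the coordinate $\phi_0$.

Because $\bm\Pi_n^2=\bm\Pi_n$, we have $\mathcal K_{t,n}=\mathcal K_t+\bm\Pi_n\mathcal K_t$. The projection $\bm\Pi_n$ couples only neighboring layers. Hence every vector in $\mathcal K_T$ vanishes on the layers at cyclic distance more than $T$ from layer $0$.

\subsection{The Solution}
The inner product of $\bm\xi_{n,j}$ with $(\phi,\bm\chi)$ is
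\begin{align*}
\tfrac12(\phi_j-\phi_{j+1})+\tfrac12\bm p_n^\top(\bm\chi_j+\bm\chi_{j+1}).
\end{align*}
The discrete Fourier transform therefore block-diagonalizes $\sum_n\bm D_n$. At frequency $\omega\in(2\pi/J)\mathbb Z$, the block is
\begin{align*}
\begin{pmatrix}\mu+\Delta\sin^2\frac\omega2&\frac{\mathrm i}2\sin\omega\;\bm r^\top\\[2pt]
-\frac{\mathrm i}2\sin\omega\;\bm r&\mu\I+\cos^2\frac\omega2\,\bm M\end{pmatrix}.
\end{align*}
By \eqref{eq:poly} and $\Delta^2-(a-b)^2=4ab$, the Schur complement of its lower right block is
\begin{align*}
\mu+\Delta\sin^2\tfrac\omega2-\frac{(a-b)^2\sin^2\omega}{4(\mu+\Delta\cos^2\frac\omega2)}
=\frac{\mu L+ab\sin^2\omega}{\mu+\Delta\cos^2\frac\omega2}.
\end{align*}
So the $\phi$-part of $(\sum_n\bm D_n)^{-1}\bm e$ has transform
\begin{align*}
\hat\phi(\omega)&=\frac{(\mu+L)+\Delta\cos\omega}{2\mu L\,\big(1+(\kappa_\star-1)\sin^2\omega\big)}\\
&=\frac{(\mu+L)+\Delta\cos\omega}{2\mu L\sqrt{\kappa_\star}}\sum_{m\in\mathbb Z}\rho_\star^{|m|}e^{2\mathrm im\omega},
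\end{align*}
where the second line is the Poisson kernel expansion.

All Fourier coefficients of this function are nonnegative, and $\phi_j$ is the sum of those with index congruent to $j$ modulo $J$. For even $j\ge0$, keeping one coefficient gives
\begin{align*}
\phi_j\ge\frac{\mu+L}{2\mu L\sqrt{\kappa_\star}}\,\rho_\star^{j/2}\ge\frac{\rho_\star^{j/2}}{\sqrt{\mu L}}.
\end{align*}
The last step uses $\mu+L\ge2\sqrt{(\mu+a)(\mu+b)}$.

Choose the even $j$ in $\{T+1,T+2\}$. This layer is at distance more than $T$ from layer $0$, so
\begin{align*}
\operatorname{dist}(\bm z,\mathcal K_T)^2\ge N^2\phi_j^2\ge\frac{N^2}{\mu L}\rho_\star^{T+2}.
\end{align*}
Theorem~\ref{thm:lift} completes the proof.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We use the following result \cite[Theorem 1]{gb}. If $f$ is $\nu$-strongly convex and $\bar\nu$-smooth with $\nu>0$, then $2\prox_{sf}-\I$ is Lipschitz with constant
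\begin{align*}
\max\Big\{\frac{1-s\nu}{1+s\nu},\frac{s\bar\nu-1}{s\bar\nu+1}\Big\}.
\end{align*}
For $s=1/\sqrt{\nu\bar\nu}$, this constant equals $q(\bar\nu/\nu)$.

\subsection{Local Contraction}
The loss $\tilde f_n$ is $\nu_n$-strongly convex and $\bar\nu_n$-smooth, with $\bar\nu_n=\nu_n+\Delta_n/\pi_n$. Explicitly,
\begin{align*}
\bar\nu_1=\frac{2L(\mu+a)}{\mu+L},\qquad \bar\nu_n=\frac{2L(\mu+b)}{\mu+L}\quad(n\ge2).
\end{align*}
By \eqref{eq:step}, $s^2\nu_n\bar\nu_n=1$ for every $n$. Put $X=\sqrt{L/\mu}$ and $Y=\sqrt{(\mu+a)/(\mu+b)}$, so that $1\le Y<X$. The map $R_n=2\prox_{s\tilde f_n}-\I$ then has Lipschitz constant $q_1$ for $n=1$ and $q_2$ for $n\ge2$, where
\begin{align*}
q_1=\frac{XY-1}{XY+1}\ \ge\ q_2=\frac{X-Y}{X+Y}>0 .
\end{align*}
Since $(X+X^{-1})/(Y+Y^{-1})=\sqrt{\kappa_\star}$, we have
\begin{align*}
q_1q_2=\frac{(X+X^{-1})-(Y+Y^{-1})}{(X+X^{-1})+(Y+Y^{-1})}=\rho_\star .
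\end{align*}

\subsection{Global Contraction}
The local update is $\bt_n\leftarrow R_n(2\hat\bt-\bt_n)$. The points $\bt_n^*=\bt^*-s\nabla\tilde f_n(\bt^*)$ satisfy
\begin{align*}
\sum_n\pi_n\bt_n^*=\bt^*,\qquad \bt_n^*=R_n(2\bt^*-\bt_n^*).
\end{align*}
Write $\bm\varepsilon_n=\bt_n-\bt_n^*$ and $\lambda=q_2/q_1\in(0,1]$, and define
\begin{align*}
\|\bm\varepsilon\|_*^2=\lambda\pi_1\|\bm\varepsilon_1\|^2+\sum_{n\ge2}\pi_n\|\bm\varepsilon_n\|^2 .
\end{align*}
We claim that if $\hat\bt=\sum_n\pi_n\bt_n$, the updated errors satisfy
\begin{align}\label{eq:contract}
\|\bm\varepsilon^+\|_*^2\le\rho_\star\|\bm\varepsilon\|_*^2 .
\end{align}

For a balanced profile, $\lambda=1$ and $q_1^2=q_2^2=\rho_\star$. The map $\bm\varepsilon_n\mapsto2\sum_l\pi_l\bm\varepsilon_l-\bm\varepsilon_n$ is an isometry for $\|\cdot\|_*$, which gives \eqref{eq:contract}.

For a dominated profile, $\pi_1=1/2$. Let
\begin{align*}
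\bar{\bm\varepsilon}=2\sum_{n\ge2}\pi_n\bm\varepsilon_n,\qquad
V=\sum_{n\ge2}\pi_n\|\bm\varepsilon_n-\bar{\bm\varepsilon}\|^2 .
\end{align*}
The argument of $R_1$ has error $\bar{\bm\varepsilon}$. For $n\ge2$, the argument of $R_n$ has error $\bm\varepsilon_1+\bar{\bm\varepsilon}-\bm\varepsilon_n$. Therefore
\begin{align*}
\|\bm\varepsilon^+\|_*^2&\le\tfrac12\lambda q_1^2\|\bar{\bm\varepsilon}\|^2+q_2^2\big(\tfrac12\|\bm\varepsilon_1\|^2+V\big)\\
&=\rho_\star\big(\tfrac12\|\bar{\bm\varepsilon}\|^2+\tfrac\lambda2\|\bm\varepsilon_1\|^2+\lambda V\big)\le\rho_\star\|\bm\varepsilon\|_*^2 .
\end{align*}

\subsection{Noise and Power}
Assumption~\ref{ass:f} gives $\|\bt_n^*\|\le H$ for all $n$, where
\begin{align*}
H=\frac N\mu+s\max_n\Big(\frac1{\pi_n}+\frac{N\bar\nu_n}\mu\Big).
\end{align*}
We choose
\begin{align}\label{eq:G}
G=H+\frac{H+2/(1-\sqrt{\rho_\star})}{\sqrt{\lambda\min_n\pi_n}} .
\end{align}

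Condition on the fading, and let $j$ count the rounds that are not skipped. After $j$ such rounds, $\hat\bt=\sum_n\pi_n\bt_n+\tilde{\bm w}^j$, where $\tilde{\bm w}^0=0$ and, for $j\ge1$,
\begin{align*}
\E\|\tilde{\bm w}^j\|^2=\frac{d\sigma_w^2}{2\alpha}=\frac{G^2}{2\gamma^2\snr}=:\epsilon^2\le1 .
\end{align*}
The noise shifts the argument of every $R_n$ by $2\tilde{\bm w}^j$. These maps are nonexpansive, so \eqref{eq:contract} yields
\begin{align*}
\|\bm\varepsilon^{j+1}\|_*\le\sqrt{\rho_\star}\,\|\bm\varepsilon^j\|_*+2\|\tilde{\bm w}^j\| .
\end{align*}
Since $\|\bm\varepsilon^0\|_*\le H$, Minkowski's inequality gives
\begin{align}\label{eq:noisy}
\big(\E\|\bm\varepsilon^j\|_*^2\big)^{1/2}\le H\rho_\star^{j/2}+\frac{2\epsilon}{1-\sqrt{\rho_\star}} .
\end{align}
By \eqref{eq:G}, it follows that $\E\|\bt_n\|^2\le G^2$ at all times. Hence $\E\|\bm x_n^t\|^2\le\alpha G^2/\gamma^2=P_0$.

Finally, $\|\hat\bt-\bt^*\|\le\lambda^{-1/2}\|\bm\varepsilon^j\|_*+\|\tilde{\bm w}^j\|$. By \eqref{eq:noisy}, the conditional mean squared error is at most $C'(\rho_\star^j+\epsilon^2)$, with $C'$ depending only on the profile. After $T$ rounds, $j$ is binomial with parameters $T$ and $1-p_\gamma$. Thus $\E\rho_\star^j=(\rho_\star+p_\gamma(1-\rho_\star))^T$, and the theorem follows.

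\begin{thebibliography}{99}
\bibitem{sery} T.~Sery and K.~Cohen, ``On analog gradient descent learning over multiple access fading channels,'' arXiv:1908.07463, 2019.
\bibitem{cotaf} T.~Sery, N.~Shlezinger, K.~Cohen, and Y.~C. Eldar, ``Over-the-air federated learning from heterogeneous data,'' arXiv:2009.12787, 2020.
\bibitem{xia} S.~Xia, J.~Zhu, Y.~Yang, Y.~Zhou, Y.~Shi, and W.~Chen, ``Fast convergence algorithm for analog federated learning,'' arXiv:2011.06658, 2020.
\bibitem{pw} R.~Pathak and M.~J. Wainwright, ``FedSplit: An algorithmic framework for fast federated optimization,'' arXiv:2005.05238, 2020.
\bibitem{gb} P.~Giselsson and S.~Boyd, ``Linear convergence and metric selection for Douglas--Rachford splitting and ADMM,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~2, pp.~532--544, 2017.
\bibitem{zsc} K.~Zhou, A.~M.-C. So, and J.~Cheng, ``Boosting first-order methods by shifting objective: New schemes with faster worst-case rates,'' arXiv:2005.12061, 2020.
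\bibitem{br} L.~Brice\~no-Arias and F.~Rold\'an, ``Optimal leveraging of smoothness and strong convexity for Peaceman--Rachford splitting,'' preprint (cited from memory, for credit only).
\bibitem{as} Y.~Arjevani and O.~Shamir, ``Communication complexity of distributed convex learning and optimization,'' arXiv:1506.01900, 2015.
\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' arXiv:1702.08704, 2017.
\bibitem{wang} R.~Wang, ``Hessian-similar optimization with capped participation: Lower bounds and virtual masters,'' arXiv:2610.33835, 2026.
\bibitem{chewi} S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan, ``Query lower bounds for log-concave sampling,'' in \emph{Proc. IEEE FOCS}, 2023.
\bibitem{shamir} O.~Shamir, ``A simple complexity lower bound for solving $Ax=b$,'' arXiv:2609.10874, 2026.
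\bibitem{jmt} S.~K. Jha, P.~Mayekar, and H.~Tyagi, ``Fundamental limits of over-the-air optimization: Are analog schemes optimal?'' arXiv:2109.05222, 2021.
\bibitem{jha} S.~K. Jha, ``Fundamental limits of distributed optimization over multiple access channel,'' arXiv:2310.03371, 2023.
\bibitem{nw} N.~Nisan and A.~Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, vol.~22, no.~1, pp.~211--219, 1993.
\bibitem{bo} L.~P. Barnes and A.~\"Ozg\"ur, ``Fisher information and mutual information constraints,'' in \emph{Proc. IEEE ISIT}, 2021.
\bibitem{ds} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. North-Holland, 2001, pp.~317--366.
\end{thebibliography}
\end{document}
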